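# Sharp Separation Rates for Kernel Tests using Incomplete $U$-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the power that kernel two-sample and independence tests can obtain from $L$ pairs of observations in a sample of size $N$. Over Sobolev balls of smoothness $s$ in dimension $d$, Schrab, Kim, Guedj and Gretton (2022) proved the uniform separation rate $(L/N)^{-2s/(4s+d)}$ for wild bootstrap tests based on incomplete $U$-statistics. That bound gives no guarantee in linear time. We show that their tests attain $L^{-s/(4s+d)}$ for every $L$ and every balanced design, and that aggregation attains $(L/\ln\ln L)^{-s/(4s+d)}$. Selecting nearby pairs improves the rate to $\max\{L^{-1/4},N^{-2s/(4s+d)}\}$, and adaptation to $s$ costs nothing in the first term. We prove matching lower bounds for both non-adaptive rates. They hold for all designs, weights and kernels, without moment assumptions, whenever the two error probabilities sum to less than $1/2$. A minimax optimal test of this form therefore needs order $N^2$ pairs if they are fixed in advance, and order $N^{8s/(4s+d)}$ pairs if they are selected from the data.

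## 1 Introduction

Tests based on the Maximum Mean Discrepancy (MMD), the Hilbert Schmidt Independence Criterion (HSIC) and the Kernel Stein Discrepancy (KSD) sum a function over all pairs of observations. An incomplete $U$-statistic (Blom, 1976) keeps only $L$ of these pairs, called the design. We ask how the uniform separation rate (Baraud, 2002) depends on $L$.

**Related work: aggregated tests.** Quadratic-time tests which combine several bandwidths are minimax optimal up to an iterated logarithm (Fromont et al., 2013; Li and Yuan, 2019; Albert et al., 2022; Schrab et al., 2023). The closest work to ours is Schrab et al. (2022), who introduced the incomplete versions MMDAggInc, HSICAggInc and KSDAggInc. They left open whether the rate vanishes when $L\lesssim N$, whether their trade-off is tight, and whether its dependence on the type II error and on $\ln\ln N$ can be improved. The survey of Schrab (2025) states efficient rates with logarithmic dependence on the error probabilities.

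**Related work: efficient kernel tests.** Fluctuations of order $L^{-1/2}$ are familiar from the limit theory of degenerate incomplete $U$-statistics (Janson, 1984; Chen and Kato, 2019; Miglioli and Awan, 2025), and Maurer (2022) gives exponential bounds. For the usual asymptotically calibrated block and incomplete tests, Domingo-Enrich et al. (2023, Proposition 2) identify a barrier of order $L^{-1/4}$ in the MMD metric. Testing with nearby pairs goes back to Friedman and Rafsky (1979), and a threshold $N^{-1/4}$ appears in the analysis of nearest-neighbour tests against parametric alternatives by Bhattacharya (2020).

Other methods approximate the complete two-sample statistic. They use thinning (Domingo-Enrich et al., 2023), random features (Choi and Kim, 2024), or fast summation, which is minimax optimal in near-linear time for common product kernels (Choi et al., 2026). These results do not determine the best rate for a given design size.

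**Contributions and outline.** Sections 2–4 set up the tests and give the probabilistic bounds. Sections 5–7 establish the rates in the last two rows below.

| | Known $s$ | Adaptive to $s$ |
|---|---|---|
| Schrab et al. (2022) | $(L/N)^{-\frac{2s}{4s+d}}$ | $\big(\frac{L/N}{\ln\ln(L/N)}\big)^{-\frac{2s}{4s+d}}$ |
| Balanced designs (Theorems 1, 2) | $L^{-\frac{s}{4s+d}}$ | $\big(\frac{L}{\ln\ln L}\big)^{-\frac{s}{4s+d}}$ |
| Local designs (Theorem 3) | $L^{-\frac14}\vee N^{-\frac{2s}{4s+d}}$ | $L^{-\frac14}\vee\big(\frac{N}{\sqrt{\ln\ln N}}\big)^{-\frac{2s}{4s+d}}$ |

Section 8 shows that both new rates for known $s$ are optimal in their classes (Theorem 4). All proofs are in Appendix B.

## 2 Background

We group the observations into i.i.d. *items* $Z_1,\dots,Z_N$.

**Two-sample testing.** An item is $z=(x,y)$, where $x$ and $y$ are drawn independently from densities $p$ and $q$ on $\mathbb R^d$. Define a signed measure and a *swap* by
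$$\nu_z=\delta_x-\delta_y,\qquad \tau z=(y,x).$$

**Independence testing.** An item is a pair $z=((x,y),(x',y'))$ of independent draws from a joint density $p$ on $\mathbb R^d=\mathbb R^{d_x}\times\mathbb R^{d_y}$, and $q$ is the product of the marginals of $p$. The sample size is $2N$, which affects only constants. Define
$$\nu_z=\tfrac12(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'}),\qquad \tau z=((x,y'),(x',y)).$$

In both problems the null hypothesis is $p=q$, and we write $f=p-q$. Let $\bar\nu_z$ be $\nu_z$ with all minus signs replaced by plus signs. Then $\bar\nu_z$ has mass 2, $\mathbb E\nu_Z$ has density $f$, $\mathbb E\bar\nu_Z$ has density $p+q$, and $\nu_{\tau z}=-\nu_z$. Under the null, $\tau Z$ has the law of $Z$.

Let $\kappa$ be a product of $d$ continuous, integrable, positive definite functions on $\mathbb R$, each integrating to one. For $\lambda\in(0,\infty)^d$, set $v=\lambda_1\cdots\lambda_d$ and $\kappa_\lambda(u)=v^{-1}\kappa(u_1/\lambda_1,\dots,u_d/\lambda_d)$. A scalar $\lambda$ means that all bandwidths are equal. The MMD and HSIC *cores* of Schrab et al. (2022) are both
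$$h_\lambda(z,z')=\iint\kappa_\lambda(u-u')\,\nu_z(du)\,\nu_{z'}(du').\tag{1}$$

**Goodness-of-fit testing.** An item is one observation and $h_\lambda$ is the Stein kernel. We use only that it is positive semidefinite and square integrable.

In all three cases, let $\mu_\lambda=\mathbb Eh_\lambda(Z_1,Z_2)$ and $\sigma_\lambda^2=\mathbb Eh_\lambda(Z_1,Z_2)^2$.

**Separation rates.** Fix $s,R,M>0$ and $\alpha,\beta\in(0,1)$. For MMD and HSIC, we consider alternatives with $\|p\|_\infty,\|q\|_\infty\le M$ and with $f$ in the Sobolev ball
$$\mathcal S_d^s(R)=\Big\{f\in L^1\cap L^2:\int\|\xi\|_2^{2s}|\hat f(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.$$
The uniform separation rate $\rho(\Delta)$ of a test $\Delta$ is the infimum of those $\rho$ for which its type II error is at most $\beta$ at every such alternative with $\|f\|_2>\rho$. The minimax rate is $N^{-2s/(4s+d)}$. Unless stated otherwise, constants in $\lesssim$ may depend on $s,d,R,M,\kappa,\alpha,\beta$. They never depend on $N$ or $L$.

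## 3 Incomplete $U$-statistics and their designs

Since cores are symmetric, we view a design $\mathcal D$ as a graph on $\{1,\dots,N\}$, with $L$ edges and maximum degree $D$. The statistic and its wild bootstrap version are
$$U=\frac1L\sum_{\{i,j\}\in\mathcal D}h_\lambda(Z_i,Z_j),\qquad U^\epsilon=\frac1L\sum_{\{i,j\}\in\mathcal D}\epsilon_i\epsilon_jh_\lambda(Z_i,Z_j),$$
where the $\epsilon_i$ are independent fair signs. Draw $B$ bootstrap replicates, with $\alpha(B+1)\ge1$, and let $T$ be the $\lfloor\alpha(B+1)\rfloor$-th largest. The test $\Delta_\alpha^\lambda$ rejects when $U>T$. This is the quantile test of Schrab et al. (2022).

We call a design *balanced* if $D\lesssim\sqrt L$. The standard designs are balanced:

- The first $r$ sub-diagonals give $L\ge rN/2$ and $D\le2r\le\sqrt{8L}$.
- Disjoint complete blocks, including matchings and the full design, give $D\le\sqrt{2L}$.
- For $L$ edges drawn uniformly without replacement and any integer $j\ge6\sqrt L$, we have $\mathbb P(D\ge j)\le N\binom Lj(2/N)^j\le\sqrt L\,(2/3)^{j-1}$. Our bounds apply after conditioning on the design.

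We also need a wider class of tests. A function $h$ is *odd* if $h(\tau z,z')=h(z,\tau z')=-h(z,z')$. A **pair test** applies the calibration above to
$$Q=\sum_{e=\{i<j\}\in\mathcal D}h_e(Z_i,Z_j),$$
where the $h_e$ are arbitrary real measurable odd functions. It is **oblivious** if $\mathcal D$ and the $h_e$ are independent of the data. It is **swap-invariant** if they depend on the data only through $\omega=(\{Z_i,\tau Z_i\})_{i\le N}$. Swap invariance is what keeps the wild bootstrap exact.

**Proposition 1.** *For a swap-invariant pair test, the conditional law of the threshold $T$ given the data depends only on $\omega$. If the items are independent and each has a $\tau$-invariant law, the test rejects with probability at most $\alpha$. In particular, it has non-asymptotic level $\alpha$ for the two-sample and independence problems.*

## 4 Quantile and variance bounds for incomplete $U$-statistics

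Both bounds involve the design only through $L$ and $D$. Write $\|h\|_{\rm op}$ for the norm of the integral operator with kernel $h$ on $L^2(\mathbb P_Z)$.

**Lemma 1.** *Let $g(z)=\mathbb Eh_\lambda(z,Z)$. Then*
$$\mathbb Eg(Z)^2\le\|h_\lambda\|_{\rm op}\,\mu_\lambda,\qquad \operatorname{var}(U)\le\frac{2D}{L}\|h_\lambda\|_{\rm op}\,\mu_\lambda+\frac{\sigma_\lambda^2}{L}.$$

The next lemma specialises an inequality of Giné et al. (2000), which Albert et al. (2022) used for the complete HSIC statistic.

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. and let $H$ be symmetric. Suppose that $|H|\le A_0$, and that $\mathbb EH(x,\xi_1)=0$ and $\mathbb E|H(x,\xi_1)|\le A_1$ for all $x$. For $t\ge1$, with probability at least $1-\exp(-t)$,*
$$\Big|\sum_{\{i,j\}\in\mathcal D}H(\xi_i,\xi_j)\Big|\le C\Big(\sqrt{tLA_0A_1}+tDA_1+t^2A_0\Big),$$
*where $C$ is an absolute constant.*

We apply Lemma 2 jointly to the data and the signs. The resulting tail bound transfers to the threshold, because Markov's inequality for the number of replicates exceeding $x$ gives
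$$\mathbb P(T>x)\le\frac{B\,\mathbb P(U^\epsilon>x)}{\lfloor\alpha(B+1)\rfloor}\le\frac2\alpha\,\mathbb P(U^\epsilon>x).\tag{2}$$
The same inequality holds conditionally on the data.

## 5 Efficient kernel tests with fixed designs

**Theorem 1.** *Fix a design with $L\ge1$ edges and maximum degree $D$, and let $t=\ln(3/(\alpha\beta))$.*

*(i) For MMD, HSIC and KSD, there is an absolute constant $C$ such that $\Delta^\lambda_\alpha$ has type II error at most $\beta$ whenever*
$$\mu_\lambda>C\,\frac{\sigma_\lambda}{\beta}\Big(\frac{\ln(3/\alpha)}{\sqrt L}+\frac DL\Big).$$

*(ii) For MMD and HSIC, there is $C=C(M,\kappa)$ such that the same conclusion holds whenever*
$$\mu_\lambda>C\Big(\sqrt{\frac{t}{Lv}}+\frac{tD}{L}+\frac{t^2}{Lv}\Big).$$

*(iii) For MMD and HSIC with $\lambda=(t/L)^{1/(4s+d)}$,*
$$\rho(\Delta_\alpha^\lambda)\lesssim L^{-s/(4s+d)}+\sqrt{D/L}.$$
*For a balanced design this is of order $L^{-s/(4s+d)}$. If moreover $t\le L^{s_0/(4s+d+s_0)}$, where $s_0=\min(2s,d)$, then $\rho(\Delta^\lambda_\alpha)\le C(t/L)^{s/(4s+d)}$ with $C$ independent of $\alpha$ and $\beta$.*

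Theorem 1(i) of Schrab et al. (2022) requires a quantity bounded by $2\mu_\lambda$ to exceed $C(N/L)\ln(1/\alpha)\sigma_\lambda/\beta$. Since $D\le N$ and $\sqrt L\le N$, part (i) contains their result for every design. Its gain has a simple source: their proof enlarges a sum over the design to a sum over all pairs. Part (ii) gives logarithmic dependence on $\beta$, and its factor $\sqrt t$ lowers the price of aggregation.

> For balanced designs:
> - If $L\asymp N^2$, the rate is minimax.
> - If $N\lesssim L\lesssim N^2$, the loss relative to the minimax rate is $(N^2/L)^{s/(4s+d)}$, the square root of the earlier loss.
> - If $L\lesssim N$, the rate still tends to zero as $L\to\infty$. In linear time it is $N^{-s/(4s+d)}$.

## 6 Efficient aggregated kernel tests with fixed designs

For bandwidths $\Lambda=\{\lambda^{(1)},\lambda^{(2)},\dots\}$, set $w_\ell=6/(\pi^2\ell^2)$. The test $\Delta^\Lambda_\alpha$ rejects if, for some $\ell$, the test with bandwidth $\lambda^{(\ell)}$ rejects at level $\alpha w_\ell$. That single test uses $B_\ell\ge1/(\alpha w_\ell)$ replicates. By Proposition 1 and a union bound, $\Delta^\Lambda_\alpha$ has level $\alpha$ for MMD and HSIC.

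**Theorem 2.** *(i) The type II error of $\Delta_\alpha^\Lambda$ is at most $\beta$ if some $\lambda^{(\ell)}$ satisfies the condition of Theorem 1(i) or 1(ii), with $\alpha w_\ell$ in place of $\alpha$.*

*(ii) Consider MMD or HSIC with a balanced design of size $L\ge16$. Take $\lambda^{(\ell)}=2^{-\ell}$ for $1\le\ell\le\lceil d^{-1}\log_2L\rceil$. Then, for all $s,R>0$,*
$$\rho(\Delta_\alpha^\Lambda)\lesssim\Big(\frac{L}{\ln\ln L}\Big)^{-s/(4s+d)}.$$

For the full design this is $(N/\sqrt{\ln\ln N})^{-2s/(4s+d)}$. Thus $\ln\ln N$ is replaced by its square root, which is the price of adaptation found by Ingster (2000) in goodness-of-fit testing.

The AggInc tests use levels $u_\alpha w_\ell$, with a Monte Carlo correction $u_\alpha$. On the event $u_\alpha\ge\alpha/2$, they reject whenever $\Delta^\Lambda_{\alpha/2}$ does with the same replicates. Theorem 2 therefore applies to them as well, with $\mathbb P(u_\alpha<\alpha/2)$ added to the type II error.

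## 7 Minimax optimal tests with local designs

At a small bandwidth, most pairs of a fixed design contribute almost nothing. We now spend the budget only on pairs that contribute.

Let $\kappa$ be supported in $[-1,1]^d$, for example $\kappa(u)=\prod_i(1-|u_i|)_+$. The *local design* $\mathcal D_\lambda$ consists of the pairs $\{i,j\}$ for which an atom of $\bar\nu_{Z_i}$ lies within $\ell_\infty$-distance $\lambda$ of an atom of $\bar\nu_{Z_j}$. The pair test with this design and core $h_\lambda$ is swap-invariant, so it has level $\alpha$. The budget determines the largest bandwidth that we use.

**Theorem 3.** *Consider MMD or HSIC with local designs, $N\ge16$, and a budget $2\le L\le N^2$.*

*(i) With $\lambda=\frac12\min\{(L/N^2)^{1/d},N^{-2/(4s+d)}\}$, we have $\mathbb E|\mathcal D_\lambda|\le8ML$ and*
$$\rho(\Delta^\lambda_\alpha)\lesssim\max\big\{L^{-1/4},\,N^{-2s/(4s+d)}\big\}.$$

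*(ii) Take $\lambda^{(\ell)}=2^{-\ell}(L/N^2)^{1/d}$ for $1\le\ell\le\lceil d^{-1}\log_2L\rceil$. Then $\sum_\ell\mathbb E|\mathcal D_{\lambda^{(\ell)}}|\le16ML$ and, for all $s,R>0$,*
$$\rho(\Delta^\Lambda_\alpha)\lesssim\max\Big\{L^{-1/4},\,\big(N/\sqrt{\ln\ln N}\big)^{-2s/(4s+d)}\Big\}.$$
*With $B_\ell=\lceil1/(\alpha w_\ell)\rceil$ and hashing, the entire aggregated test runs in expected time $O(N+L)$.*

The exponent of $L$ no longer depends on the dimension. The minimax rate is reached with $L\asymp N^{8s/(4s+d)}$, which is subquadratic for every $s$ and sublinear for $s<d/4$.

## 8 Lower bounds for all designs and kernels

**Theorem 4.** *Consider the two-sample or independence problem with $M>1$ and $\alpha+\beta<1/2$. There is $c=c(s,d,R,M,\alpha,\beta)>0$ such that the following hold for all $N\ge2$, $L\ge1$ and $B$.*

*(i) Every oblivious pair test $\Delta$ with $|\mathcal D|\le L$ satisfies*
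$$\rho(\Delta)\ge c\,L^{-s/(4s+d)}.$$

*(ii) Every swap-invariant pair test $\Delta$ with $\mathbb E|\mathcal D|\le L$ under each alternative satisfies*
$$\rho(\Delta)\ge c\,\max\big\{L^{-1/4},\,N^{-2s/(4s+d)}\big\}.$$

Theorem 1(iii) for balanced designs and Theorem 3(i) are therefore sharp. In particular, every balanced design has the same rate as the complete test on a subsample of size $\sqrt L$. No oblivious choice of design, weights or kernel improves on that rate, whereas selecting pairs from the data does.

A comparison of means and variances cannot prove Theorem 4. The statistic may have no moments, and it may have an atom at its threshold. Instead, we write the alternative as a mixture in which the whole signal is carried by one of $K$ random blocks of items. Pairs with one end in that block contribute a term of symmetric sign, which accounts for the constant $1/2$. Pairs inside the block are masked by the fluctuations of the other blocks. The use of random blocks is inspired by the noise sensitivity argument of Peres (2004).

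## A Discussions

**Design size and running time.** Theorem 4 bounds the number of summands in a thresholded statistic. It is not a lower bound on the running time of arbitrary algorithms. For two-sample testing with $s>d/4$, the summation method of Choi et al. (2026) reaches the minimax rate faster than listing a local design.

**Kernels selected from the data.** Theorem 4(ii) covers the median heuristic and any other swap-invariant way of selecting a kernel. Theorem 4(i) concerns kernels chosen independently of the test sample.

**Remaining questions.** We do not prove that the iterated logarithms are necessary for aggregated tests, and Theorem 4 makes no claim when $\alpha+\beta\ge1/2$. For KSD we improve the power condition only, and obtain neither a Sobolev rate nor a new level guarantee.

## B Proofs

### B.1 Proof of Proposition 1

Condition on any auxiliary randomness used to choose the design and cores. By oddness, a bootstrap replicate equals $Q$ evaluated after swapping each item independently with probability $1/2$. Given the data, the replicates are thus i.i.d., with a law determined by $\omega$.

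If the items are independent with $\tau$-invariant laws, then $Q$ and the $B$ replicates are i.i.d. given $\omega$. Put $j=\lfloor\alpha(B+1)\rfloor$. Rejection means that fewer than $j$ of the other $B$ values are at least $Q$. At most $j$ of the $B+1$ values can have this property, so rejection has probability at most $j/(B+1)\le\alpha$. ∎

### B.2 Proof of Lemma 1

The integral operator $\mathcal H$ with kernel $h_\lambda$ is positive semidefinite. Hence
$$\mathbb Eg^2=\|\mathcal H1\|^2\le\|\mathcal H\|\,\langle1,\mathcal H1\rangle=\|h_\lambda\|_{\rm op}\,\mu_\lambda.$$
With $\bar h(z,z')=h_\lambda(z,z')-g(z)-g(z')+\mu_\lambda$, the Hoeffding decomposition is
$$U-\mu_\lambda=\frac1L\sum_i\deg(i)\big(g(Z_i)-\mu_\lambda\big)+\frac1L\sum_{\{i,j\}\in\mathcal D}\bar h(Z_i,Z_j).\tag{3}$$
All summands are orthogonal, $\sum_i\deg(i)^2\le2DL$, and $\mathbb E\bar h^2\le\sigma_\lambda^2$. ∎

### B.3 Proof of Lemma 2

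Let $(\xi_j')$ be an independent copy of $(\xi_j)$, and let $H_{ij}$ be bounded kernels, centred in each argument. Theorem 3.3 of Giné et al. (2000) states that
$$\mathbb P\Big(\Big|\sum_{i,j}H_{ij}(\xi_i,\xi_j')\Big|\ge x\Big)\le C\exp\Big(-\frac1C\min\Big\{\frac{x^2}{\mathsf C^2},\frac x{\mathsf D},\frac{x^{2/3}}{\mathsf B^{2/3}},\frac{x^{1/2}}{\mathsf A^{1/2}}\Big\}\Big),$$
where $C$ is absolute and

- $\mathsf A=\max_{i,j}\|H_{ij}\|_\infty$ and $\mathsf C^2=\sum_{i,j}\mathbb EH_{ij}^2$;
- $\mathsf B^2$ is the larger of $\sup_{i,x}\sum_j\mathbb EH_{ij}(x,\xi'_j)^2$ and $\sup_{j,y}\sum_i\mathbb EH_{ij}(\xi_i,y)^2$;
- $\mathsf D$ is the supremum of $\mathbb E\sum_{i,j}H_{ij}(\xi_i,\xi_j')a_i(\xi_i)b_j(\xi_j')$ subject to $\sum_i\mathbb Ea_i^2\le1$ and $\sum_j\mathbb Eb_j^2\le1$.

When $H_{ii}=0$, the decoupling inequality of de la Peña and Montgomery-Smith (1995) gives the same bound for $\sum_{i\ne j}H_{ij}(\xi_i,\xi_j)$, with another absolute constant.

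Take $H_{ij}=H\,\mathbf 1(\{i,j\}\in\mathcal D)$. Then $\mathsf A\le A_0$, $\mathsf B^2\le DA_0A_1$ and $\mathsf C^2\le2LA_0A_1$. The inequality $|a_ib_j|\le(a_i^2+b_j^2)/2$ gives $\mathsf D\le DA_1$. The deviation at probability $\exp(-t)$ is at most a constant times $\sqrt t\,\mathsf C+t\mathsf D+t^{3/2}\mathsf B+t^2\mathsf A$. Finally, $2t^{3/2}\mathsf B\le tDA_1+t^2A_0$. ∎

### B.4 Proof of Theorem 1

We omit the subscript $\lambda$ from $h,\mu,\sigma$.

**(i)** By Markov's inequality, $\sum_{\mathcal D}h(Z_i,Z_j)^2\le4L\sigma^2/\beta$ with probability at least $1-\beta/4$. The Rademacher chaos inequality (de la Peña and Giné, 1999, Corollary 3.2.6) gives, for $y\ge1$,
$$\mathbb P\Big(\Big|\sum_{i<j}a_{ij}\epsilon_i\epsilon_j\Big|>Cy\Big(\sum_{i<j}a_{ij}^2\Big)^{1/2}\Big)\le\exp(-y).$$
Apply it conditionally on the data with $y=\ln(8/(\alpha\beta))$, and use (2). With probability at least $1-\beta/2$,
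$$T\le\frac{C\sigma\ln(8/(\alpha\beta))}{\sqrt{\beta L}}\le\frac{C'\sigma\ln(3/\alpha)}{\beta\sqrt L}.$$
Since $\|h\|_{\rm op}\le\sigma$, Lemma 1 and Chebyshev's inequality give, with probability at least $1-\beta/2$,
$$U\ge\mu-2\sqrt{\frac{D\sigma\mu}{\beta L}}-\sigma\sqrt{\frac2{\beta L}}\ge\frac\mu2-\frac{2D\sigma}{\beta L}-\sigma\sqrt{\frac2{\beta L}}.$$
Under the stated condition, these two events imply $U>T$.

**(ii)** By (1) and the properties of $\bar\nu$,
$$|h|\le A_0:=4\|\kappa\|_\infty/v,\qquad \sup_z\mathbb E|h(z,Z)|\le A_1:=4M\|\kappa\|_1.$$
Hence $|g|\le A_1$, and Schur's test gives $\|h\|_{\rm op}\le A_1$. The function $\bar h$ satisfies the two displayed bounds with $4A_0$ and $4A_1$. Put
$$x=\sqrt{t/(Lv)}+tD/L+t^2/(Lv).$$

Apply Lemma 2 to $\xi_i=(Z_i,\epsilon_i)$ and the kernel $\epsilon\epsilon'h(z,z')$, which is centred in each argument. This gives $\mathbb P(U^\epsilon>Cx)\le\alpha\beta/4$, so $\mathbb P(T>Cx)\le\beta/2$ by (2).

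By Lemma 2, the second term of (3) is at least $-Cx$ with probability at least $1-\beta/4$. The first term is a sum of independent centred variables bounded by $2A_1D/L$, and its variance is at most $2DA_1\mu/L$ by Lemma 1. By Bernstein's inequality, with probability at least $1-\beta/4$ it is at least
$$-C\sqrt{t\mu D/L}-CtD/L\ge-\mu/2-C'tD/L.$$
Thus $U-T\ge\mu/2-C''x$ with probability at least $1-\beta$.

**(iii)** The transform $\hat\kappa$ is nonnegative and continuous, with $\hat\kappa(0)=1$. Choose $a>0$ such that $\hat\kappa(\xi)\ge1/2$ for $\|\xi\|_2\le a$. For scalar $\lambda$ and $f\in\mathcal S^s_d(R)$,
$$\mu=(2\pi)^{-d}\int\hat\kappa(\lambda\xi)|\hat f(\xi)|^2\,d\xi\ge\tfrac12\big(\|f\|_2^2-R^2(\lambda/a)^{2s}\big).$$
With (ii), this gives
$$\rho(\Delta^\lambda_\alpha)^2\le C\Big(\lambda^{2s}+\sqrt{\frac t{L\lambda^d}}+\frac{tD}L+\frac{t^2}{L\lambda^d}\Big),\tag{4}$$
where $C$ does not depend on $\alpha$ or $\beta$. Substituting the stated bandwidth proves the first claim.

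Suppose now that the design is balanced, $t\lesssim u$ and $\lambda\asymp(u/L)^{1/(4s+d)}$. The right side of (4) is then at most a constant times
$$\lambda^{2s}\big(1+\sqrt{u\lambda^d}+u\lambda^{2s}\big).\tag{5}$$
Take $u=t$. The restriction on $t$ says exactly that $t\lambda^{s_0}\le1$, so the bracket is at most 3. ∎

### B.5 Proof of Theorem 2

Part (i) holds because the aggregated test rejects whenever one of its single tests does.

For (ii), let $u=\ln\ln L\ge1$ and $\lambda_*=(u/L)^{1/(4s+d)}$. Since $L^{-1/d}\le\lambda_*<1$, some $\lambda^{(\ell)}$ lies in $(\lambda_*/2,\lambda_*]$. For this $\ell$ we have $\ln(3/(\alpha w_\ell\beta))\lesssim u$. Also $u\lambda_*^{s_0}$ is bounded uniformly in $L$. Equations (4) and (5) give $\rho(\Delta^\Lambda_\alpha)\lesssim\lambda_*^s$. ∎

### B.6 Proof of Theorem 3

**Design size.** Each atom of $\bar\nu_z$ has mass at least $1/2$. Therefore
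$$\mathbb P(\{i,j\}\in\mathcal D_\lambda)\le4\iint\mathbf 1(\|u-u'\|_\infty\le\lambda)\,(p+q)(u)\,(p+q)(u')\,du\,du'\le16M(2\lambda)^d.$$
It follows that $\mathbb E|\mathcal D_\lambda|\le8MN^2(2\lambda)^d$. This is at most $8ML$ in (i). In (ii) it is $8ML\,2^{-(\ell-1)d}$, which sums to at most $16ML$.

**Rates.** The core vanishes on every pair outside $\mathcal D_\lambda$, so the local test makes the same decision as the test with the full design. Applying (4) to the full design gives
$$\rho(\Delta^\lambda_\alpha)^2\le C\Big(\lambda^{2s}+\sqrt{\frac t{N^2\lambda^d}}+\frac tN+\frac{t^2}{N^2\lambda^d}\Big).\tag{6}$$
In (i), we have $\lambda\le N^{-2/(4s+d)}$, $N^2\lambda^d\asymp\min\{L,N^{8s/(4s+d)}\}$ and $1/N\le L^{-1/2}$. The claim follows.

In (ii), let $u=\ln\ln N$ and $\lambda_*=(u/N^2)^{1/(4s+d)}$. There are two cases.

- If $\lambda^{(1)}\le\lambda_*$, apply (6) to $\lambda^{(1)}$. Its weight is a constant, so $\rho(\Delta_\alpha^\Lambda)^2\lesssim\lambda_*^{2s}+L^{-1/2}$.
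- If $\lambda^{(1)}>\lambda_*$, note that the last bandwidth is at most $N^{-2/d}\le\lambda_*$. Hence some $\lambda^{(\ell)}$ lies in $(\lambda_*/2,\lambda_*]$, and its value of $t$ is $O(u)$. Equation (5) for the full design gives $\rho(\Delta_\alpha^\Lambda)^2\lesssim\lambda_*^{2s}$.

**Running time.** Hash the atoms into grid cells of side $\lambda^{(1)}$, and inspect pairs in equal or adjacent cells. By the size bound at $2\lambda^{(1)}$, this lists $\mathcal D_{\lambda^{(1)}}$ in expected time $O(N+L)$. Obtain each later design by filtering the previous one. Signs are needed only for items in the current design. The remaining expected cost is therefore of order $\sum_\ell\ell^2(1+L2^{-\ell d})\lesssim L$. ∎

### B.7 Proof of Theorem 4

#### B.7.1 A power bound on finite sets

We use two published inequalities.

**(H)** Let $F$ be a sum of functions, each depending on at most two of a family of independent variables. If each variable is uniform on at most 8 points, then $\|F\|_4\le9\|F\|_2$ (O'Donnell, 2014, Theorem 10.21). By the Paley–Zygmund inequality, $\mathbb P(|F|\ge\|F\|_2/2)\ge c_0$ for an absolute $c_0>0$.

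**(A)** Let $F$ be a multilinear polynomial of degree two in independent fair signs. Suppose it has $r\geq 1$ quadratic monomials, on disjoint pairs of variables, with coefficients of modulus at least $b>0$. Then $\mathbb P(F\in I)\le Cr^{-1/10}$ for every interval $I$ of length $b$, with $C$ absolute. This is a weak form of the Rademacher bound of Meka et al. (2016), which sharpens that of Razborov and Viola (2013).

Consider the following setting. Let $O_1,\dots,O_N$ be fixed $\tau$-invariant sets of at most 8 points, and let $\mathbb E_0$ denote expectation for independent uniform $Z_i\in O_i$. Fix an integer $K\ge2$ and $\varepsilon\in(0,1/2]$. Given a random parameter $\theta$, the $Z_i$ are independent, with densities $1+\phi_{i,\theta}$ relative to the uniform laws, where
$$|\phi_{i,\theta}|\le\varepsilon/K.$$

Fix a design $\mathcal D$, odd cores $h_e$, and a set $V\subseteq\{1,\dots,N\}$. Let $\mathcal D'$ consist of the edges with no end in $V$.

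Call two edges $e,e'$ *unlinked* if, for some $i\in e\triangle e'$, the random function $\phi_{i,\theta}$ has pointwise mean zero and is independent of $(\phi_{j,\theta})_{j\in(e\cup e')\setminus\{i\}}$. Otherwise call them *linked*. Set
$$\Gamma=\max_{e\in\mathcal D'}\ \sum_{e'\in\mathcal D'\text{ linked to }e}\varepsilon^{|e\triangle e'|},$$
with $\Gamma=0$ if $\mathcal D'$ is empty.

**Lemma 3.** *In this setting, with $C$ absolute and the probability averaged over $\theta$,*
$$\mathbb P(Q>T)\le\frac12+\alpha+\varepsilon\sqrt{|V|}+C(1+\Gamma)K^{-1/30}.$$

**Proof.**

*Step 1: moving the signal to one block.* Replace the law of each $Z_i$, $i\in V$, by the uniform law. For each $\theta$, the Kullback–Leibler divergence from the old joint law to the new one is at most $|V|\varepsilon^2$. By Pinsker's inequality, the rejection probability changes by at most $\varepsilon\sqrt{|V|}$.

The modified law can be generated as follows. Assign each $i\notin V$ to one of the blocks $S_1,\dots,S_K$, uniformly and independently of everything else. Given $\theta$ and the blocks, draw the items independently, with density $1+K\phi_{i,\theta}$ for $i\in S_1$ and uniformly otherwise.

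Write $Q=Q_{\rm in}+Q_\times+Q_{\rm out}$, according to whether an edge has two, one or no ends in $S_1$. Put
$$\|h_e\|^2=\mathbb E_0h_e^2,\qquad \varsigma_a^2=\sum_{e\in\mathcal D,\ e\subseteq S_a}\|h_e\|^2.$$

*Step 2: symmetry.* Obtain $\tilde Z$ from $Z$ by swapping each item of $S_1$ independently with probability $1/2$. Its statistic is $\tilde Q=\tilde Q_{\rm in}+\tilde Q_\times+Q_{\rm out}$. Given $\theta$ and the blocks, the items of $\tilde Z$ are independent with $\tau$-invariant laws. Since $\tilde Z$ and $Z$ have the same $\omega$, Proposition 1 gives $\mathbb P(\tilde Q>T)\le\alpha$.

Swapping all items outside $S_1$ preserves the joint law of $(Z,\tilde Z,T)$, again by Proposition 1. This operation negates $Q_\times$ and $\tilde Q_\times$, and fixes the other terms. If $x\le T$, at most one of $x\pm y$ exceeds $T$. If $x>T$, at least one does. Therefore
$$\mathbb P(Q>T)\le\tfrac12+\tfrac12\mathbb P(Q_{\rm in}+Q_{\rm out}>T),\qquad \mathbb P(\tilde Q_{\rm in}+Q_{\rm out}>T)\le2\alpha.$$

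Let $A\ge1$. Suppose that $Q_{\rm in}+Q_{\rm out}>T\ge\tilde Q_{\rm in}+Q_{\rm out}$ and that $|Q_{\rm in}|,|\tilde Q_{\rm in}|\le A\varsigma_1$. Then $\varsigma_1>0$ and $|Q_{\rm out}-T|\le A\varsigma_1$. Hence
$$\mathbb P(Q>T)\le\tfrac12+\alpha+\mathbb P\big(|Q_{\rm in}|\vee|\tilde Q_{\rm in}|>A\varsigma_1\big)+\mathbb P\big(\varsigma_1>0,\ |Q_{\rm out}-T|\le A\varsigma_1\big).\tag{7}$$

*Step 3: the terms inside the block.* Condition on the blocks. For edges $e,e'\subseteq S_1$,
$$\mathbb E[h_eh_{e'}]=\mathbb E_\theta\,\mathbb E_0\Big[h_eh_{e'}\prod_{i\in e\cup e'}(1+K\phi_{i,\theta})\Big].$$
For $i\in e\triangle e'$, the product $h_eh_{e'}$ is odd in $Z_i$, so the factor $1+K\phi_{i,\theta}$ may be replaced by $K\phi_{i,\theta}$. If the edges are unlinked, averaging over $\theta$ then gives zero. In every case, the Cauchy–Schwarz inequality gives
$$|\mathbb E[h_eh_{e'}]|\le\tfrac94\,\varepsilon^{|e\triangle e'|}\,\|h_e\|\,\|h_{e'}\|.$$
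Being linked is a symmetric relation, and $2\|h_e\|\|h_{e'}\|\le\|h_e\|^2+\|h_{e'}\|^2$. Thus $\mathbb EQ_{\rm in}^2\le\frac94\Gamma\varsigma_1^2$.

The random swaps make distinct terms of $\tilde Q_{\rm in}$ orthogonal, so $\mathbb E\tilde Q_{\rm in}^2\le\frac94\varsigma_1^2$. The first probability on the right of (7) is therefore at most $\frac94(1+\Gamma)/A^2$.

*Step 4: the terms outside the block.* Let $J=\lfloor\sqrt K\rfloor$. The variables $\varsigma_1,\dots,\varsigma_K$ are exchangeable. Except with probability at most $J/K$, there are therefore $J$ indices $a\ne1$ with $\varsigma_a\ge\varsigma_1$. Condition on blocks for which this holds and $\varsigma_1>0$, and select $J$ such indices.

Split each selected block $S_a$ into two parts so that the edges between the parts carry at least half of $\varsigma_a^2$. Such a split exists because a uniformly random split achieves one half on average. Let $F_a$ be the sum of $h_e$ over these edges.

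The items in the selected blocks are independent and uniform. Hence the $F_a$ are independent, and $\mathbb EF_a^2\ge\varsigma_1^2/2$ by orthogonality. By (H), $\mathbb P(|F_a|\ge\varsigma_1/3)\ge c_0$. By Chebyshev's inequality, at least $c_0J/2$ of these events occur, except with probability at most $4/(c_0J)$.

Now attach an independent fair sign to each of the $2J$ parts, and swap all items in a part when its sign is negative. This preserves the joint law of $(Z,T)$. Given the original $(Z,T)$, the new value of $Q_{\rm out}$ is a multilinear polynomial of degree at most two in these signs. The product of the two signs belonging to $S_a$ has coefficient $F_a$.

Cover $[T-A\varsigma_1,T+A\varsigma_1]$ by at most $7A$ intervals of length $\varsigma_1/3$, and apply (A). The last probability in (7) is at most
$$\frac JK+\frac4{c_0J}+CAJ^{-1/10}\le C'AK^{-1/20}.$$
Taking $A=K^{1/60}$ completes the proof. ∎

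#### B.7.2 The alternatives

We use perturbed uniform densities, following Ingster (1987) and Albert et al. (2022). Choose a nonzero $\psi_0\in C_c^\infty(0,1)$ with $|\psi_0|\le1$ and $\psi_0(1-x)=-\psi_0(x)$. Put $\psi(u)=\prod_{i=1}^d\psi_0(u_i)$. Divide $[0,1]^d$ into $k=m^d$ equal cells. For $\theta\in\{-1,1\}^k$, let
$$f_\theta(u)=\delta\sum_{j\in\{0,\dots,m-1\}^d}\theta_j\,\psi(mu-j),\qquad q=\mathbf 1_{[0,1]^d},\qquad p=q+f_\theta.$$
Since $\int\psi_0=0$, the marginals of $p$ are uniform, so this construction serves for both problems.

We have $\|f_\theta\|_2=\delta\|\psi\|_2$. For $l=\lceil s\rceil$, disjointness of the supports and Plancherel's identity give $\int\|\xi\|_2^{2l}|\hat f_\theta|^2\lesssim\delta^2m^{2l}$. Since $\|\xi\|_2^{2s}\le m^{2s}+m^{2s-2l}\|\xi\|_2^{2l}$, it follows that $\int\|\xi\|_2^{2s}|\hat f_\theta|^2\lesssim\delta^2m^{2s}$. All these alternatives are therefore admissible when $\delta\le am^{-s}$ and $a$ is small enough in terms of $s,d,R,M$.

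Write an item as $z=(u,u')$ with $u,u'\in[0,1]^d$. Its density is $1+\phi_\theta$, where
$$\phi_\theta(z)=\begin{cases}f_\theta(u)&\text{(two-sample)},\\ f_\theta(u)+f_\theta(u')+f_\theta(u)f_\theta(u')&\text{(independence)}.\end{cases}$$
In both cases $|\phi_\theta|\le3\delta$. Below, we condition on the auxiliary randomness of the test and average over it at the end.

#### B.7.3 Proof of part (i)

Take $\theta$ uniform, and set
$$m=\lceil L^{1/(4s+d)}\rceil,\qquad \delta=am^{-s},\qquad \varepsilon=3K\delta,\qquad n=1+\lceil\ln L\rceil.$$
We will choose $K$ first and then $a$. For each $K$, a sufficiently small $a$ ensures that, for all $L$,
$$\varepsilon\le\tfrac12,\qquad n\varepsilon^2\le1,\qquad \varepsilon^4L/k\le(3Ka)^4\le1.\tag{8}$$

*Reduction to finite sets.* Let $\varrho$ reflect the first coordinate of a point about the centre of its cell, so that $f_\theta\circ\varrho=-f_\theta$. In either problem, the maps
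$$\tau,\qquad (u,u')\mapsto(\varrho u,u'),\qquad (u,u')\mapsto(u,\varrho u')$$
generate a group of order 8 which preserves the uniform law. Let $O_i$ be the orbit of $Z_i$.

Averaging over the two reflections shows that $\phi_\theta$ has mean zero on every orbit. The orbits therefore have the same law as under the uniform distribution, and they are independent of $\theta$. Given the orbits and $\theta$, the items are independent, with densities $1+\phi_\theta$ relative to the uniform laws on the $O_i$. Thus Lemma 3 applies conditionally on the orbits.

Let $V$ be the set of vertices of degree greater than $D_0=k/\varepsilon^2$. Then $|V|\le2L/D_0$, so $\varepsilon^2|V|\le2(3Ka)^4$ by (8).

*Counting linked edges.* Let $\mathcal C_i$ be the set of cells visited by the elements of $O_i$. It consists of the cells of the at most four atoms of $\bar\nu_{Z_i}$. Under the uniform law, each of these cells is uniformly distributed. The restriction of $\phi_\theta$ to $O_i$ depends only on the coordinates of $\theta$ indexed by $\mathcal C_i$.

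Call $i$ *exceptional* if the two points $u,u'$ of $Z_i$ lie in the same cell. This is a property of the orbit, and it has probability $1/k$. If $i$ is not exceptional, $\phi_\theta$ has pointwise mean zero on $O_i$.

For $e\in\mathcal D'$, let $G_e$ be the set of $i\notin e$ such that $i$ is exceptional or $\mathcal C_i$ meets $\bigcup_{j\in e}\mathcal C_j$. Given the two orbits of $e$, the events $i\in G_e$ are independent, each with probability at most $\eta=33/k$. Define:

- $Y_e$, the number of edges of $\mathcal D'$ joining $e$ to $G_e$;
- $X_e$, the number of edges of $\mathcal D'$ inside $G_e$;
- $W$, the number of edges $\{i,j\}\in\mathcal D'$ with $\mathcal C_i\cap\mathcal C_j\ne\emptyset$.

An edge linked to $e$ and sharing one vertex with it has its other end in $G_e$. An edge linked to $e$ and disjoint from it either is counted by $W$ or has both ends in $G_e$. Consequently
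$$\Gamma\le1+\varepsilon^2\max_eY_e+\varepsilon^4\big(W+\max_eX_e\big),\qquad \mathbb EW\le16L/k.$$

Expand $X_e^n$ as a sum over $n$-tuples of edges. A tuple covering $r$ vertices lies inside $G_e$ with probability at most $\eta^r$. Sum over its edges one at a time. At each step there are at most $L$ choices with two new vertices, $2nD_0$ with one new vertex, and $2n^2$ with none.

For $Y_e^n$, each step has at most $2D_0$ choices with a new outer vertex and $2n$ choices with an old one. Thus
$$\mathbb EX_e^n\le(L\eta^2+2nD_0\eta+2n^2)^n,\qquad \mathbb EY_e^n\le(2D_0\eta+2n)^n.$$
We have $\mathbb E\max_eX_e\le(\sum_e\mathbb EX_e^n)^{1/n}$, and likewise for $Y_e$. Also $L^{1/n}\le3$ and $D_0\eta=33/\varepsilon^2$. It follows that
$$\mathbb E\Gamma\le1+3(66+2n\varepsilon^2)+\frac{16\varepsilon^4L}k+3\Big(\frac{33^2\varepsilon^4L}{k^2}+66n\varepsilon^2+2n^2\varepsilon^4\Big).$$
By (8), this is bounded by an absolute constant.

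*Conclusion.* Averaging Lemma 3 over the orbits bounds the power, averaged over $\theta$, by
$$\tfrac12+\alpha+\sqrt2\,(3Ka)^2+CK^{-1/30},$$
with $C$ absolute. Since $\alpha+\beta<1/2$, we can take $K$ large and then $a$ small so that this is below $1-\beta$. Some $f_\theta$ then has type II error greater than $\beta$. Hence
$$\rho(\Delta)\ge\delta\|\psi\|_2\gtrsim L^{-s/(4s+d)}.\qquad∎$$

#### B.7.4 Proof of part (ii)

*The term $L^{-1/4}$.* Take $m=1$, $\theta=1$, $\delta=aL^{-1/4}$ and $\varepsilon=3K\delta\le1/2$. Condition on the sets $O_i=\{Z_i,\tau Z_i\}$, which fix the design and the cores. The items remain independent. Relative to the uniform law on $O_i$, the item $Z_i$ has density
$$1+\frac{\phi_\theta(z)-\phi_\theta(\tau z)}{2+\phi_\theta(z)+\phi_\theta(\tau z)}.$$
The fraction has modulus at most $3\delta$, so Lemma 3 applies.

Let $V$ be the set of vertices of degree greater than $\varepsilon^{-2}$. Even if all edges are linked,
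$$\varepsilon^2|V|\le2\varepsilon^4|\mathcal D|,\qquad \Gamma\le3+\varepsilon^4|\mathcal D|.$$
Take expectations, using Jensen's inequality and $\varepsilon^4\mathbb E|\mathcal D|\le(3Ka)^4$. The power is at most
$$\tfrac12+\alpha+\sqrt2\,(3Ka)^2+C\big(4+(3Ka)^4\big)K^{-1/30}.$$
For $K$ large and then $a$ small, this is below $1-\beta$. Hence $\rho(\Delta)\gtrsim L^{-1/4}$.

*The minimax term.* This is the classical second-moment bound. Take $m=\lceil N^{2/(4s+d)}\rceil$, $\delta=am^{-s}$ and $\theta$ uniform. The data contain $N'\le2N$ draws from $p$. Under the uniform null, the likelihood ratio of the mixture has second moment
$$\mathbb E_{\theta,\theta'}\big(1+\langle f_\theta,f_{\theta'}\rangle\big)^{N'}\le\cosh(2N\delta^2/k)^k\le\exp(2N^2\delta^4/k)\le\exp(2a^4).$$
The test has level $\alpha$ by Proposition 1, so its average power is at most $\alpha+\sqrt{\exp(2a^4)-1}$. This is below $1-\beta$ for small $a$. Hence $\rho(\Delta)\gtrsim N^{-2s/(4s+d)}$. ∎
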